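# A Skew-Symmetric Proof of the Saddle Value Theorem for Separably-Infinite Programs

Claude

*Autonomous unpublished manuscript*

### Abstract

Charnes, Gribik, Kortanek and Levine reduced the concave-convex saddle value problem for $g(p)+p^TAq+h(q)$ to two dual separably-infinite programs. Their hypotheses are consistency, closedness of two moment cones, a restriction on vertical hyperplanes, and a recession condition for each player. We give a short, self-contained proof of their main theorem. Both programs are placed in one skew-symmetric system, and a single nearest-point argument yields both optimal solutions together with the value. No Farkas lemma, minimax theorem or duality theorem is invoked, and part of the original consistency assumption is not needed. Under the full consistency assumption, the same nearest-point lemma also gives their two one-sided theorems.

**Key Words.** Saddle Values, Separably-Infinite Programming, Moment Cones, Skew-Symmetric Systems, Nearest Points.

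## 1. Introduction: Saddle Value Problems and Dual Programs

A matrix game with polyhedral constraints on the strategies can be solved by a dual pair of linear programs, as Charnes [5] showed in 1953. Charnes, Gribik, Kortanek and Levine [7] extended this reduction to

$$K(p,q)=g(p)+p^TAq+h(q),\qquad p\in P,\ q\in Q,$$

where $g$ is closed concave, $h$ is closed convex, and the closed convex sets $P$ and $Q$ may be unbounded. Their main result is Theorem 3 of [7]. Under the assumptions recalled in Section 2, it says that two infinite linear programs have optimal solutions and equal values, and that any such solutions give a saddle point of $K$.

The proof in [7] treats one player at a time. Semi-infinite duality makes the programs consistent. A separation argument and an inhomogeneous Farkas lemma then solve one program, and the mirror argument solves the other. Finally, complementary slackness identifies the saddle value.

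Here the players are treated together, and the value is made an unknown. The optimality conditions become

$$z\in C^*,\qquad Wz\in C,$$

where $C$ is a closed convex cone, $C^*$ is its dual, and $W$ is skew-symmetric. Such a system has a nonzero solution whenever $C$ is not a subspace, for an elementary reason (Lemma 2). The recession conditions allow that solution to be normalized, and the theorem follows.

Sections 3 and 4 contain the whole proof of the main theorem. Section 5 compares it with other routes and credits the ideas it borrows. The Appendix is needed only for the one-sided theorems.

## 2. Assumptions and Definitions

Let $A$ be an $m\times n$ matrix. Let $g:\mathbb R^m\to[-\infty,\infty)$ be closed concave and $h:\mathbb R^n\to(-\infty,\infty]$ closed convex. Four systems of linear inequalities are given, with arbitrary index sets:

$$
\begin{aligned}
P&=\{p: d(\alpha)^Tp\le d_{m+1}(\alpha)\ \text{for all }\alpha\},\\
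Q&=\{q: b(\beta)^Tq\ge b_{n+1}(\beta)\ \text{for all }\beta\},\\
\operatorname{hypo}g&=\{(p_0,p): v_0(\sigma)p_0+v(\sigma)^Tp\le v_{m+1}(\sigma)\ \text{for all }\sigma\},\\
\operatorname{epi}h&=\{(q_0,q): u_0(\gamma)q_0+u(\gamma)^Tq\ge u_{n+1}(\gamma)\ \text{for all }\gamma\}.
\end{aligned}
$$

Here $v_0(\sigma)\ge0$ and $u_0(\gamma)\ge0$. Put

$$X=\{(p_0,p)\in\operatorname{hypo}g: p\in P\},\qquad Y=\{(q_0,q)\in\operatorname{epi}h: q\in Q\},$$

$$V_M=\sup_{p\in P}\inf_{q\in Q}K(p,q),\qquad V_N=\inf_{q\in Q}\sup_{p\in P}K(p,q).$$

When $X$ and $Y$ are nonempty, these values do not depend on the convention for $\infty-\infty$.

In the two programs of [7], the multipliers $y,\lambda,x,\eta$ are nonnegative and finitely supported. A feasible choice of all the variables of a program is called a *feasible list*.

**Program I.** Find

$$V_I=\sup\Big\{p_0+\sum_\beta y(\beta)b_{n+1}(\beta)+\sum_\gamma\lambda(\gamma)u_{n+1}(\gamma)\Big\}$$

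subject to

$$(p_0,p)\in X,\qquad \sum_\gamma\lambda(\gamma)u_0(\gamma)=1,\qquad \sum_\beta y(\beta)b(\beta)+\sum_\gamma\lambda(\gamma)u(\gamma)=A^Tp.$$

**Program II.** Find

$$V_{II}=\inf\Big\{q_0+\sum_\alpha x(\alpha)d_{m+1}(\alpha)+\sum_\sigma\eta(\sigma)v_{m+1}(\sigma)\Big\}$$

subject to

$$(q_0,q)\in Y,\qquad \sum_\sigma\eta(\sigma)v_0(\sigma)=1,\qquad \sum_\alpha x(\alpha)d(\alpha)+\sum_\sigma\eta(\sigma)v(\sigma)=Aq.$$

Write "cone" for the set of finite nonnegative combinations, with every index running over its whole range. The moment cones are

$$
\begin{aligned}
C_P&=\operatorname{cone}\{(d(\alpha),-d_{m+1}(\alpha)),\ (0,-1)\},\\
C_Q&=\operatorname{cone}\{(b(\beta),-b_{n+1}(\beta)),\ (0,1)\},\\
G&=\operatorname{cone}\{(v_0(\sigma),v(\sigma),-v_{m+1}(\sigma)),\ (0,d(\alpha),-d_{m+1}(\alpha)),\ (0,0,-1)\},\\
H&=\operatorname{cone}\{(u_0(\gamma),u(\gamma),-u_{n+1}(\gamma)),\ (0,b(\beta),-b_{n+1}(\beta)),\ (0,0,1)\}.
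\end{aligned}
$$

**Assumption 1.** $X$ and $Y$ are nonempty.

**Assumption 2.** Each inequality for $\operatorname{hypo}g$ with $v_0(\sigma)=0$ and $v(\sigma)\ne0$ is a positive multiple of a given inequality for $P$. The same holds for $\operatorname{epi}h$ and $Q$.

**Assumption 3.** $G$ and $H$ are closed.

These are the assumptions of [7], with one omission. Assumption 1 there also requires two sets, called $P_\infty$ and $Q_\infty$, to be nonempty. This amounts to

$$V_M>-\infty\quad\text{and}\quad V_N<\infty. \tag{1}$$

We use (1) only for the one-sided theorems.

Let $0^+$ denote the recession cone of a set. The recession functions are defined by $\operatorname{hypo}(g0^+)=0^+\operatorname{hypo}g$ and $\operatorname{epi}(h0^+)=0^+\operatorname{epi}h$. The recession conditions of [7] are:

**(i)** If $p\in0^+P$, $(g0^+)(p)\ge p_0$ and $(A^Tp,p_0)\in C_Q$, then $(p_0,p)=0$.

**(ii)** If $q\in0^+Q$, $(h0^+)(q)\le q_0$ and $(Aq,q_0)\in C_P$, then $(q_0,q)=0$.

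## 3. Moment Cones and Skew-Symmetric Systems

For a cone $C$, let $C^*=\{z: z^Tc\ge0\text{ for all }c\in C\}$. Testing against the generators shows that vectors in $-G^*$ and $H^*$ have nonnegative last coordinate, and that

$$(p_0,p)\in X\iff(p_0,p,1)\in-G^*,\qquad (q_0,q)\in Y\iff(q_0,q,1)\in H^*. \tag{2}$$

Assumption 1 therefore gives

$$(0,0,1)\notin G,\qquad(0,0,-1)\notin H. \tag{3}$$

The first lemma restates the programs and the recession conditions in this notation.

**Lemma 1.** *Suppose Assumptions 1 and 2 hold, and let $r\in\mathbb R$.*

*(a) A point $(p_0,p)\in X$ extends to a feasible list of I with value at least $r$ if and only if $(1,A^Tp,p_0-r)\in H$. A point $(q_0,q)\in Y$ extends to a feasible list of II with value at most $r$ if and only if $(1,Aq,q_0-r)\in G$.*

*(b) If a feasible list of I has value $r$, its vector $p$ satisfies $K(p,\cdot)\ge r$ on $Q$. If a feasible list of II has value $r$, its vector $q$ satisfies $K(\cdot,q)\le r$ on $P$. Hence*

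$$V_I\le V_M\le V_N\le V_{II}. \tag{4}$$

*(c) Under (i), if $(p_0,p,0)\in-G^*$ and $(0,A^Tp,p_0)\in H$, then $(p_0,p)=0$. Under (ii), if $(q_0,q,0)\in H^*$ and $(0,Aq,q_0)\in G$, then $(q_0,q)=0$.*

**Proof.** We prove the first assertion of each part. The second is obtained by exchanging the players and reversing the inequalities.

(a) Express $(1,A^Tp,p_0-r)$ in the generators of $H$, with coefficients $\lambda$, $y$ and $\rho\ge0$. The first two blocks of this equation are the equality constraints of I. The last coordinate says that the objective equals $r+\rho$.

(b) Let $q\in Q$, where we may assume $h(q)$ finite. The inner product of $(1,A^Tp,p_0-r)\in H$ with $(h(q),q,1)\in H^*$ is nonnegative. Thus $r\le p_0+p^TAq+h(q)\le K(p,q)$. The middle inequality in (4) holds for every function.

(c) The first inclusion says that $d(\alpha)^Tp\le0$ and $v_0(\sigma)p_0+v(\sigma)^Tp\le0$ for all $\alpha,\sigma$. Hence $p\in0^+P$ and $(g0^+)(p)\ge p_0$.

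Since $u_0\ge0$, a representation of $(0,A^Tp,p_0)\in H$ uses only generators with first coordinate zero. These lie in $\{0\}\times C_Q$ by Assumption 2. (A trivial inequality $0\ge u_{n+1}(\gamma)$ contributes a nonnegative multiple of $(0,0,1)$.) So $(A^Tp,p_0)\in C_Q$, and (i) applies. ∎

The second lemma supplies the existence argument.

**Lemma 2.** *Let $C\subseteq\mathbb R^\ell$ be a closed convex cone. Let $W$ be a skew-symmetric matrix, that is, $z^TWz=0$ for all $z$.*

*(a) For each $f\in\mathbb R^\ell$ there is $z\in C^*$ with $z+Wz-f\in C$ and $|z|^2\le f^Tz$.*

*(b) If $C\ne-C$, there is a nonzero $z\in C^*$ with $Wz\in C$.*

**Proof.** (a) The set $D=\{z\in C^*:|z|^2\le f^Tz\}$ is the intersection of $C^*$ with a closed ball. It is compact and convex, and contains $0$. Hence $f+C-(I+W)D$ is closed and convex, and has a shortest vector $w$. The squared norm cannot decrease along a segment from $w$ into this set, so

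$$w^T(f+c-z-Wz)\ge|w|^2\qquad\text{for all }c\in C,\ z\in D. \tag{5}$$

Since $c$ may be scaled freely, $w\in C^*$.

Suppose $w\ne0$, and put $\theta=f^Tw/|w|^2$. Taking $c=z=0$ in (5) shows that $\theta>0$, so $\theta w\in D$. Taking $c=0$ and $z=\theta w$ makes the left side of (5) zero, a contradiction. Thus $w=0$, which is assertion (a).

(b) Choose $f\in C$ with $-f\notin C$. For $k=1,2,\dots$, part (a) gives $z_k\in C^*$ with $z_k+kWz_k-f\in C$. By the choice of $f$, we have $z_k\ne0$ and $z_k+kWz_k\in C$. The unit vectors $e_k=z_k/|z_k|\in C^*$ therefore satisfy $e_k/k+We_k\in C$. Any cluster point of $(e_k)$ serves as $z$. ∎

## 4. The Main Duality Theorems

The following is Theorem 3 of [7], without hypothesis (1).

**Theorem 1.** *Suppose Assumptions 1–3 and conditions (i) and (ii) hold. Then Programs I and II have optimal solutions. For any optimal lists $\{(p_0^*,p^*),y^*,\lambda^*\}$ and $\{(q_0^*,q^*),x^*,\eta^*\}$, we have $p_0^*=g(p^*)$ and $q_0^*=h(q^*)$. The pair $(p^*,q^*)$ is a saddle point of $K$ on $P\times Q$, and*

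$$V_I=V_M=V_N=V_{II}=K(p^*,q^*).$$

**Proof.** Take

$$C=(-G)\times H\times\{0\},\qquad\text{so that}\qquad C^*=(-G^*)\times H^*\times\mathbb R.$$

The cone $C$ is closed by Assumption 3, and $C\ne-C$ by (3). For $z=(p_0,p,s;\ q_0,q,t;\ r)$, define

$$Wz=(-t,\,-Aq,\,r-q_0;\ \ s,\,A^Tp,\,p_0-r;\ \ t-s).$$

The terms of $z^TWz$ cancel in pairs. Lemma 2(b) therefore gives $z\ne0$ with $s=t\ge0$ and

$$
\begin{aligned}
(p_0,p,t)&\in-G^*,&\qquad(t,A^Tp,p_0-r)&\in H,\\
(q_0,q,t)&\in H^*,&\qquad(t,Aq,q_0-r)&\in G.
\end{aligned}\tag{6}
$$

Suppose $t=0$.

- If $r\ge0$, adding $(0,0,r)\in H$ gives $(0,A^Tp,p_0)\in H$. Then $(p_0,p)=0$ by Lemma 1(c). So $(0,0,-r)\in H$, and $r=0$ by (3).
- If $r\le0$, adding $(0,0,r)\in G$ gives in the same way $(q_0,q)=0$ and $r=0$.

In either case $r=0$. Thus both cases apply and $z=0$, a contradiction.

We may therefore scale $z$ so that $t=1$. By (2), (6) and Lemma 1(a), Program I has a feasible list of value at least $r$, and Program II has one of value at most $r$. By (4), both lists are optimal and all four values equal $r$.

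For any pair of optimal lists, Lemma 1(b) gives

$$K(p,q^*)\le r\le K(p^*,q)\qquad\text{for all }p\in P,\ q\in Q.$$

So $(p^*,q^*)$ is a saddle point with value $r$. Finally, $p_0^*=g(p^*)$, since otherwise raising $p_0^*$ would improve its list. Likewise $q_0^*=h(q^*)$. ∎

**Corollary 1.1 (complementary slackness).** *In Theorem 1, each positive multiplier in either optimal list corresponds to an inequality that is tight at the other player's optimal point.*

**Proof.** The inner product of $(1,A^Tp^*,p_0^*-r)$ with $(q_0^*,q^*,1)$ is $K(p^*,q^*)-r=0$. Expand the first vector in the generators of $H$, with coefficients $\lambda^*$ and $y^*$. The inner product becomes a sum of nonnegative terms, each a multiplier times a slack, so every term vanishes. The same argument in $G$ treats $\eta^*$ and $x^*$. ∎

Lemma 2 also covers the case of a single recession condition. The next statement combines Theorems 1 and 2 of [7], and is proved in the Appendix.

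**Theorem 2.** *Suppose Assumptions 1–3 and (1) hold. If either (i) or (ii) holds, then $V_I=V_M=V_N=V_{II}$, and this value is finite. It is attained in Program I under (i), and in Program II under (ii).*

## 5. Relation of the Proof to the Literature

**Other routes.** We know of no proof written specifically for this theorem other than that of [7], but standard results offer two alternatives.

One can obtain a saddle point from Rockafellar's recession criteria [16, Section 37], and then obtain the multipliers from semi-infinite duality [6]. Alternatively, one can read Lemma 1(a) as a pair of conic programs, convert (i) and (ii) into constraint qualifications, and apply conic strong duality [17] in each direction. Juditsky and Nemirovski [12] use conic duality for a related reduction of saddle problems. Dimou [10] does so for games on bases of cones.

These routes are short only when their existence theorems are quoted. Their usual proofs, like the proof in [7], have two geometric stages. Separation produces a valid inequality, and a Farkas or bipolar theorem converts that inequality into multipliers.

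The present proof has no conversion stage, and never uses $C^{**}=C$. The multipliers are already among the unknowns of the nearest-point problem, in the form of $c\in C$, and the residual is shown to vanish. Inequality (5) is the elementary fact from which separation theorems are commonly derived. It is applied in one place and serves both players. There is also no preliminary proof of consistency or finiteness, which is why (1) can be dropped from Theorem 1.

**Borrowed ideas.** Placing two dual programs in a homogeneous skew-symmetric system goes back to Dantzig [8] and Goldman and Tucker [11]. Adler and von Stengel [1] give a recent simplified treatment of the linear case. Self-dual embeddings beyond the linear case appear in Luo, Sturm and Zhang [13] and in Banjac [2].

No novelty is claimed for the statement of Lemma 2. Part (a) is a special case of the theorems of Minty [14] and Stampacchia [18]. For the nonnegative orthant, part (b) is the minimax theorem for symmetric matrix games. The passage from (a) to (b) is the familiar device of vanishing regularization.

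Using skew-symmetry to show that a squared violation can be driven to zero is the method of Brown and von Neumann [3] and Nikaidô [15]; see also Calder [4]. Least-squares residuals likewise underlie Dax's proof of the Farkas lemma [9].

The contribution here is system (6), built directly from the moment cones with the value as a free variable, together with the short proof of its solvability. That proof needs no interior points and no compact bases of cones.

## 6. A Simple Example with Unbounded Strategy Sets

Let $P=Q=\mathbb R$ and $K(p,q)=p+pq+q$, with the representations $p_0-p\le0$ and $q_0-q\ge0$. Then

$$G=\operatorname{cone}\{(1,-1,0),(0,0,-1)\},\qquad H=\operatorname{cone}\{(1,-1,0),(0,0,1)\},$$

and Assumptions 1–3 hold. The premises of (i) reduce to $0\le p_0\le p=0$, and those of (ii) to $0=q\le q_0\le0$. So both conditions hold.

The cones $-G^*$ and $H^*$ each contain the line through $(1,1,0)$, so neither has a compact base. Nevertheless, (6) solves the problem directly. It reads

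$$t\ge0,\qquad p=q=-t,\qquad r\le p_0\le-t\le q_0\le r.$$

The solutions form a single ray. At $t=1$ we obtain the saddle point $(-1,-1)$ and the value $-1$.

## 7. Conclusions

Under Assumptions 1–3 and the two recession conditions, both separably-infinite programs are solved by one nonzero solution of a skew-symmetric system. Closedness of the moment cones and nonemptiness of $X$ and $Y$ provide that solution. Assumption 2 and the recession conditions serve only to make its homogenizing coordinate positive. The saddle point and complementary slackness then follow by taking inner products.

## Appendix

**Proof of Theorem 2.** Replacing $(g,h,A,P,Q)$ by $(-h,-g,-A^T,Q,P)$, with the corresponding sign changes in the inequalities, exchanges the two programs and the two conditions. So we may assume (i). It suffices to prove the following claim for each real $r$:

> If I has no feasible list of value at least $r$, then II has a feasible list of value less than $r$.

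Indeed, $V_I<\infty$ by (1) and (4). Applying the claim to all $r>V_I$ gives $V_{II}\le V_I$. The four values are then equal by (4) and finite by (1). The claim with $r=V_{II}$ shows that I attains its value.

To prove the claim, fix $r$ satisfying its hypothesis. Define

$$B(q_0,q,t)=(t,Aq,q_0-rt),\qquad\text{so that}\qquad B^T(p_0,p,s)=(s,A^Tp,p_0-rs).$$

No nonzero $\xi=(p_0,p,s)\in-G^*$ has $B^T\xi\in H$. The case $s>0$ is excluded by the hypothesis and Lemma 1(a), and the case $s=0$ by Lemma 1(c). Since $H$ is closed, compactness of the unit sphere gives $\delta>0$ with

$$\operatorname{dist}(B^T\xi,H)\ge\delta|\xi|\qquad\text{for all }\xi\in-G^*. \tag{7}$$

By Assumption 1 and (2), there is $\bar\zeta\in H^*$ with last coordinate $1$. Put $a=B\bar\zeta+(0,0,1)$. For $k=1,2,\dots$, apply Lemma 2(a) with

$$C=(-G)\times H,\qquad W(\xi,\zeta)=k(-B\zeta,\ B^T\xi),\qquad f=(a,0).$$

This gives $\xi_k\in-G^*$ and $\zeta_k\in H^*$ such that

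$$a+kB\zeta_k-\xi_k\in G,\qquad \zeta_k+kB^T\xi_k\in H,\qquad|\zeta_k|^2\le|a|\,|\xi_k|.$$

The second relation and (7) give $k\delta|\xi_k|\le|\zeta_k|$. Combined with the third, this yields $|k\zeta_k|\le|a|/\delta$, and hence $\xi_k\to0$. Let $\zeta\in H^*$ be a cluster point of $(k\zeta_k)$. Since $G$ is closed, the first relation gives

$$B(\bar\zeta+\zeta)+(0,0,1)\in G.$$

Write $\bar\zeta+\zeta=t(q_0,q,1)$, where $t\ge1$. Then $(q_0,q)\in Y$ by (2), and $(1,Aq,q_0-r+1/t)\in G$. By Lemma 1(a), Program II has a feasible list of value at most $r-1/t$. ∎
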